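\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\scS}{\mathcal{S}}
\newcommand{\scA}{\mathcal{A}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Pu}{\Pr_{\mathrm{unif}}}
\newcommand{\Ps}{\Pr_{\mathrm{seed}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\suc}{\mathrm{suc}}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\gbs}{\textsc{gbs}}

\title{Settling the Approximability of Active Learning\\ under a Uniform Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a polynomial-time active learner can compete with the best query strategy when the target is drawn uniformly from a given list of $N$ hypotheses. This is the Uniform Decision Tree problem. It is equivalent to flattening a hierarchical clustering by pairwise queries, given a list of candidate cuts. Generalized binary search is known to be within a factor $\scO(\log N/\log\log N)$ of the optimum, while no factor above $4$ was known to be hard. We close this gap. First, every constant factor is NP-hard. Second, no polynomial-time learner achieves a factor $o(\log N/\log\log N)$, unless $k$-cliques can be detected in polynomial time with an exponent independent of $k$, which would refute the Exponential Time Hypothesis. The second result holds even if $(1+\epsilon)\log_2 N$ queries suffice for every target and the learner only has to be right with probability $\epsilon$.
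\end{abstract}

\section{Introduction}\label{s:intro}

An active learner chooses the questions it asks, in the hope of identifying its target from few answers. In the basic version of the problem, the target is one of $N$ equally likely hypotheses and the questions come from a fixed pool of yes/no queries. At least $\log_2 N$ queries are needed on average. The standard method is \emph{generalized binary search} (\gbs), which always asks the query that splits the surviving hypotheses most evenly.

For structured classes one can get close to $\log_2 N$. Vitale, Rajagopalan and Gentile~\cite{vrg19} consider the cuts of a hierarchical clustering, with queries of the form ``are these two items in the same cluster?''. They find the target among all $N$ cuts of the tree with $\scO(\log N)$ queries, and they also handle priors that factor along the tree. Their analysis is tailored to trees because the general guarantees for greedy methods lose a factor that is roughly logarithmic in $N$, and $N$ can be exponential in the number of items.

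We ask whether this loss is a weakness of greedy methods or is forced on every efficient learner. For very skewed priors it is forced, since confirming a single likely hypothesis is a set cover problem~\cite{c+11}. Under the uniform prior there is no likely hypothesis to confirm, and it has remained open whether a constant factor can be achieved in polynomial time.

\medskip\noindent{\bf Our contribution.}
In Section~\ref{s:np} we show that the optimal expected number of queries under the uniform prior is NP-hard to approximate within any constant. In Section~\ref{s:main} we prove our main result: under a standard worst-case assumption on clique detection, no polynomial-time algorithm has ratio $o(\log N/\log\log N)$. This matches the upper bound for \gbs\ in~\cite{llm20}, so \emph{\gbs\ has the best approximation ratio of any efficient learner, up to a constant factor}. The hardness persists on instances where an almost perfect binary search exists, and for learners that are allowed to fail on most targets. Both results apply to flattening a complete binary tree when the prior is uniform over a list of cuts.

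The main reduction is deterministic and does not use the PCP theorem. Each hypothesis carries a hidden hash function, and the queries implement a protocol in which the learner proves that it knows a clique. A learner that completes the protocol gains access to perfectly balanced queries.

\medskip\noindent{\bf Related work.}
The analysis of \gbs\ goes back to~\cite{gg74}, and computing an optimal strategy was shown to be NP-hard in~\cite{hr76}. Ratios of $\scO(\log N)$ under the uniform prior appear in~\cite{kpb99,da04,ah12}. The closest work to ours is that of Li, Liang and Mussmann~\cite{llm20}, who prove the ratio $\scO(\log N/\log\log N)$ and show that it is tight for the greedy rule. They also obtain ratio $9.01/\alpha$ in time $2^{\widetilde{\scO}(N^\alpha)}$ for every $\alpha\in(0,1)$. Consequently no super-constant ratio is NP-hard unless the Exponential Time Hypothesis (ETH) fails, which is why our two results rest on different assumptions. On the hardness side, \cite{ah12} rules out an approximation scheme, and the largest factor previously known to be hard under the uniform prior is $4-\epsilon$~\cite{c+11}. Appendix~\ref{a:related} discusses further work and credits the tools we use.

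\section{Preliminaries and learning models}\label{s:prel}

Logarithms are in base $2$. An \emph{instance} $H$ is an $N\times m$ Boolean matrix with distinct rows. Rows are \emph{hypotheses}, columns are \emph{queries}, and $h(x)$ is the answer to query $x$ when the target is $h$. The target is drawn uniformly from the rows.

\medskip\noindent{\bf Strategies and learners.}
A \emph{strategy} is a binary decision tree with a query at each internal node and a guess at each leaf. It is \emph{exact} if its guess is correct for every target. We use three quantities:
\begin{itemize}
\item $\OPT(H)$ is the least expected number of queries of an exact strategy;
\item $D(H)$ is the least depth of an exact strategy;
\item $\suc_Q(H)$ is the largest probability of a correct guess among strategies of depth at most $Q$.
\end{itemize}
We have $\log N\le\OPT(H)\le D(H)$. Truncating an optimal strategy at depth $Q$ gives
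\begin{equation}\label{e:trunc}
\OPT(H)\ \ge\ Q\,\bigl(1-\suc_Q(H)\bigr).
\end{equation}
A \emph{learner} is an algorithm that reads $H$, asks queries and makes a guess. Polynomial time means polynomial in $Nm$. An algorithm \emph{approximates $\OPT$ within $\rho$} if it outputs a number between $\OPT(H)$ and $\rho\,\OPT(H)$. An exact polynomial-time learner with expected cost at most $\rho\,\OPT(H)$ yields such an algorithm, because it can be run on all $N$ targets. Algorithms are deterministic unless we say otherwise.

The upper bound we match is the theorem of~\cite{llm20}: for $N\ge4$, the expected number of queries of \gbs\ is
\begin{equation}\label{e:gbs}
\scO\left(\frac{\log N}{\log \OPT(H)}\right)\OPT(H)\ \le\ \scO\left(\frac{\log N}{\log\log N}\right)\OPT(H).
\end{equation}

\noindent{\bf Cuts of a hierarchy.}
A \emph{cut} of a rooted binary tree $T$ partitions its leaves into clusters, each of which is the leaf set of a node. A list of $N$ cuts, with same-cluster queries on pairs of leaves, is an instance in the above sense.

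Conversely, take any instance $H$ and a complete binary tree $T$ with between $m$ and $2m$ pairs of sibling leaves. Assign a different sibling pair to each query $x$. Represent $h$ by the cut whose clusters are the pairs with $h(x)=1$, all remaining leaves being singletons. Querying the pair assigned to $x$ returns $h(x)$, and any other two leaves are separated in every cut of the list. Thus the two problems are equivalent, with the same $N$, $\OPT$, $D$ and $\suc_Q$.

\medskip\noindent{\bf Complexity assumption.}
The \emph{Clique Hypothesis} states that there is no constant $c$ such that, for every fixed $k$, one can decide in time $\scO(n^c)$ whether an $n$-vertex graph has a clique of size $k$. The hidden constant may depend on $k$. This is the conjecture $\mathrm{FPT}\ne\mathrm{W[1]}$~\cite{df95} in the form that does not require uniformity in $k$. It follows from ETH, under which the exponent must be $\Omega(k)$~\cite{ipz01,chkx06}.

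\section{NP-hardness of every constant factor}\label{s:np}

We begin with the simpler reduction. The known reduction for skewed priors has a heavy hypothesis that answers $0$ to every query, and confirming it requires a set cover. One could make the prior uniform by cloning this hypothesis. However, the queries needed to tell the clones apart would also reveal that the target is a clone, and the cover would become unnecessary.

We avoid this with \emph{lock queries}. Each hypothesis has an index, which is a bit string, and some \emph{valid keys}. The lock query $(\kappa,p)$ returns $1$ if $\kappa$ is a valid key of the target and bit $p$ of its index is $1$. A learner holding a valid key can read off the index. Invalid keys always return $0$.

If indices are distinct and every hypothesis has a valid key, then the rows of the matrix are distinct. Indeed, suppose that bit $p$ is $1$ for $h$ and $0$ for $h'$. Then $(\kappa,p)$ separates them, for any valid key $\kappa$ of $h$.

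Our starting point is the following form of the hardness of set cover~\cite{ly94}. We derive it in Appendix~\ref{a:np} to keep track of the parameters.

\begin{lemma}\label{l:sc}
Given a 3CNF formula of size $\nu$ and an integer $R\ge2$, one can construct in time $\nu^{\scO(\log R)}2^{R^{\scO(1)}}$ a family $\scS$ of subsets of a set $U$, and an integer $K\ge\log(2|U|)$, with the following properties. If the formula is satisfiable, then $K$ members of $\scS$ cover $U$. Otherwise, every collection of at most $4RK$ members misses at least a fraction $\gamma=2^{-16R-2}$ of $U$.
\end{lemma}

\noindent{\bf The instance.}
Let $a=\lceil(32/\gamma)\ln(8R)\rceil$. The hypotheses are all tuples
\[
h=(u,b,w,y)\in U^a\times\{0,1\}^a\times\{1,\dots,aK\}\times\{0,1\}.
\]
Since $\log N\le aK+\log(2aK)\le2aK$, we can give them distinct indices of length $2aK+1$ whose first bit is $1$. The keys are the elements of $\{0,1\}^a\times\{1,\dots,aK\}$, and the only valid key of $h$ is $(b,w)$. Besides the lock queries, there is a \emph{set query} $(i,S)$ for every $i\le a$ and $S\in\scS$. It returns $1$ if $b_i=1$ and $u_i\in S$.

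A cover determines each $b_i$ with $K$ queries. Without a small cover, a little doubt remains about many of the $b_i$, and these doubts accumulate. The component $w$ makes it expensive to try several candidates for $b$.

\begin{theorem}\label{t:np}
For every constant $C\ge1$, it is NP-hard to approximate $\OPT$ within $C$. Moreover, there is $c>0$ such that no quasi-polynomial time algorithm approximates $\OPT$ within $c\log\log N$ for all large $N$, unless every problem in $\mathrm{NP}$ can be solved in quasi-polynomial time.
\end{theorem}

The proof is in Appendix~\ref{a:np}.

\section{Optimality of generalized binary search}\label{s:main}

The previous construction needs $2^{\Theta(R)}$ coordinates to create a gap of order $R$. To match~\eqref{e:gbs} we need a much more economical way of hiding a key.

Let $G=(V,E)$ be a simple graph on $n$ vertices, and let $k\ge2$. The target will assign a short secret \emph{fingerprint} to every vertex, and a short secret \emph{tag} to every pair of fingerprints. The learner can read a tag by presenting an edge whose endpoints have these fingerprints. A key consists of $k$ fingerprints together with the tags of all their pairs. A learner who knows a $k$-clique can therefore assemble a valid key. If there is no clique, it must find two vertices with the same fingerprint or guess a tag.

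\medskip\noindent{\bf Tables.}
Let $q\ge32$ be a power of two, and let $t$ be an integer with $1\le t\le q$. A \emph{digit} is a string of $\log q$ bits. A \emph{word} consists of five digits, and $W$ is the set of all $q^5$ words. A \emph{name} is either a vertex $v\in V$ or a tuple $(i,j,\alpha,\beta)$ with $1\le i<j\le k$ and $\alpha,\beta\in W$. A \emph{cell} is a name together with a position $\ell\in\{1,\dots,5\}$.

A \emph{table} $F$ assigns a digit to every cell, and hence a word to every name. The word $F(v)$ is the fingerprint of $v$, and the words $F(i,j,\alpha,\beta)$ are the tags.

\medskip\noindent{\bf Hypotheses.}
There are too many tables to use all of them, so we generate tables from short seeds. Let $2^d$ be the least power of two that is at least the number of cells, so that $q^5\le2^d\le10(n+k^2q^{10})$. Identify the cells with distinct elements of the field $\mathbb F_{2^d}$, and write field elements as bit strings in a fixed basis over $\mathbb F_2$.

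A \emph{seed} is a pair $(z,f)$, where $z\in\mathbb F_{2^d}$ and $f$ is a polynomial of degree less than $30t$ over $\mathbb F_{q^5}$. For a cell $c$, let $\phi_z(c)\in\mathbb F_{q^5}$ consist of the first $5\log q$ bits of the product $zc$. The table of the seed is
\begin{equation}\label{e:table}
F(c)=\text{the first $\log q$ bits of } f(\phi_z(c)).
\end{equation}
The hypotheses are all triples $h=(z,f,y)$, where $(z,f)$ is a seed and $y$ is a digit. Thus $N=2^dq^{150t+1}$. The index of $h$ is the triple itself, written with exactly $\log N$ bits.

\medskip\noindent{\bf Queries.}
Let $F$ be the table of the target. Below, $\ell$ ranges over positions and $s$ over digits.
\begin{itemize}
\item The \emph{vertex query} $(v,\ell,s)$ returns $1$ if digit $\ell$ of $F(v)$ is $s$.
\item The \emph{edge query} $(u,v;i,j,\alpha,\beta;\ell,s)$ exists for every ordered pair $(u,v)$ of adjacent vertices and every tuple $(i,j,\alpha,\beta)$. It returns $1$ if $F(u)=\alpha$, $F(v)=\beta$, and digit $\ell$ of $F(i,j,\alpha,\beta)$ is $s$.
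\item There is a \emph{lock query} $(\kappa,p)$ for every key $\kappa$ and every bit position $p$. A key is a list of words $\kappa=\bigl((\alpha_i)_{i\le k},(\tau_{ij})_{i<j}\bigr)$. It is valid if $F(i,j,\alpha_i,\alpha_j)=\tau_{ij}$ for all $i<j$.
\end{itemize}
Every hypothesis has a valid key, since the $\alpha_i$ can be chosen arbitrarily. The rows are therefore distinct, whether or not $G$ has a clique. The next theorem is unconditional.

\begin{theorem}\label{t:red}
The above instance $H$ has $N=2^dq^{150t+1}$ hypotheses and $m\le5k^2n^2q^{11}+q^{5k^2}\log N$ queries. It can be constructed in time $(Nm)^{\scO(1)}$, with an absolute constant in the exponent.
\begin{enumerate}
\item[(i)] If $G$ has a $k$-clique, then $D(H)\le\log N+5k^2q$.
\item[(ii)] If $G$ has no $k$-clique, then $\suc_{tq}(H)\le6/q+2^{-t}$.
\end{enumerate}
\end{theorem}

The reason that short seeds suffice is that digits can only be read by trial and error. With $tq$ queries a learner may touch many cells, but it typically discovers only $\scO(t)$ digits. We show that independence of order $\scO(t)$ then makes the table look uniformly random. The gap between the two cases is proportional to $t$, while $\log N=\scO(t\log q+\log n)$ for fixed $k$. Taking $q$ of order $\log n$ and $t$ of order $\log n/\log\log n$ gives our main result.

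\begin{theorem}\label{t:main}
Assume the Clique Hypothesis.
\begin{enumerate}
\item[(i)] No polynomial-time algorithm approximates $\OPT$ within $o(\log N/\log\log N)$.
\item[(ii)] Fix any $\epsilon\in(0,1)$. There is no polynomial-time learner that, on every instance with $D(H)\le(1+\epsilon)\log N$, asks $o(\log^2N/\log\log N)$ queries and guesses the target with probability at least $\epsilon$.
\end{enumerate}
Both statements hold even for instances with $m\le N$.
\end{theorem}

Theorems~\ref{t:red} and~\ref{t:main} are proved in Appendix~\ref{a:main}. By~\eqref{e:gbs}, both parts of Theorem~\ref{t:main} are tight. In particular, on the instances of part (ii), \gbs\ is exact and asks $\scO(\log^2N/\log\log N)$ queries on average. The equivalence in Section~\ref{s:prel} gives the following consequence.

\begin{corollary}
Consider flattening a binary hierarchy by same-cluster queries, under a prior that is uniform over a given list of $N$ cuts. Under the Clique Hypothesis, the ratio $\scO(\log N/\log\log N)$ of \gbs\ cannot be improved to $o(\log N/\log\log N)$ in polynomial time, even on complete binary trees.
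\end{corollary}

\begin{remark}\label{r:var}
The proof of Theorem~\ref{t:main} has three variants. If the $o(\cdot)$ terms converge at a computable rate, the usual uniform assumption $\mathrm{FPT}\ne\mathrm{W[1]}$ suffices. If the Clique Hypothesis holds for randomized algorithms, then so does the theorem. Under ETH, ratio $\delta\log N/\log\log N$ requires time $N^{\Omega(1/\sqrt\delta)}$ for every small enough constant $\delta>0$.
\end{remark}

\noindent{\bf Open questions.}
For quasi-polynomial time, Theorem~\ref{t:np} and~\eqref{e:gbs} leave a gap between $\log\log N$ and $\log N/\log\log N$. We also do not know whether the running time $2^{N^{\scO(1/C)}}$ of the $C$-approximation in~\cite{llm20} has the best possible dependence on $C$.

\appendix

\section{Missing material from Section~\ref{s:intro}}\label{a:related}

\subsection{Further related work}

Set cover also gives logarithmic hardness for the worst-case number of queries~\cite{ln04} and for competitive agnostic active learning~\cite{pz23}. These reductions need a failure probability that is zero or polynomially small, whereas Theorem~\ref{t:main} allows failure probability $1-\epsilon$. Structural conditions under which \gbs\ needs only $\scO(\log N)$ queries are given in~\cite{no11,ml18}.

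Minimizing a decision tree that \emph{computes a Boolean function} is known to be hard to approximate~\cite{si08}, and parameterized problems have been used to prove that such trees are hard to learn~\cite{kst23,kst24}. There a leaf may contain many inputs, so those results do not cover identification under a uniform prior. A constant-factor approximation for our problem was announced in~\cite{sz26}. To our knowledge that preprint has been withdrawn. By Theorem~\ref{t:np}, such an algorithm would imply $\mathrm P=\mathrm{NP}$.

\subsection{Sources of the techniques}

Instances in which informative queries become useful only after a costly search have been used against greedy rules~\cite{da04,chkk15,llm20}. Our locks make that search computationally hard. Binding a prover to a long witness through short hash values is the idea behind succinct arguments~\cite{ki92,mi00}, and fingerprints of clique vertices are used for parameterized inapproximability in~\cite{klm19}. The hash families in~\eqref{e:table} and the use of secret tags are classical~\cite{wc81}. The analysis of limited independence by inclusion--exclusion follows~\cite{e+92}.

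\section{Missing material from Section~\ref{s:np}}\label{a:np}

\subsection{Proof of Lemma~\ref{l:sc}}

We use the hardness of Label Cover~\cite{almss98,ra98,fe98}. Given a 3CNF formula of size $\nu$ and $\eta\in(0,1/2)$, one can construct in time $\nu^{\scO(\log(1/\eta))}$ a regular bipartite multigraph, an alphabet $\Sigma$ of size $\eta^{-\scO(1)}$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the vertices \emph{satisfies} $e$ if $\pi_e$ maps the label of its left endpoint to the label of its right endpoint. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\eta$ of them. (The usual biregular instance becomes regular if each vertex is cloned as many times as there are vertices on the other side. This does not change the optimum.)

\begin{proof}[Proof of Lemma~\ref{l:sc}]
Take $\eta=1/(256R^2)$, and let $K$ be the number of vertices. Let $U$ consist of the pairs $(e,x)$, where $e$ is an edge and $x\in\{0,1\}^\Sigma$. The family $\scS$ has one set for each vertex $v$ and label $\sigma$. If $v$ is on the left, this set is $\{(e,x):v\in e,\ x(\pi_e(\sigma))=0\}$. If $v$ is on the right, it is $\{(e,x):v\in e,\ x(\sigma)=1\}$. A labeling that satisfies all edges gives a cover with $K$ sets.

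Suppose that the formula is unsatisfiable, and choose at most $4RK$ sets. They give a list of labels at each vertex. By regularity, the two lists of a random edge have expected total length at most $8R$. Hence at least half of the edges are \emph{light}, meaning that the total length is at most $16R$.

Call an edge \emph{consistent} if some pair of labels from its two lists satisfies it. Choosing a random label from every nonempty list satisfies each light consistent edge with probability at least $1/(8R)^2$. So the light consistent edges form at most a fraction $64R^2\eta=1/4$ of all edges, and at least a quarter of the edges are light and inconsistent.

For such an edge $e$, the element $(e,x)$ is uncovered whenever at most $16R$ bits of $x$ take prescribed values. Inconsistency ensures that these prescriptions do not conflict. The uncovered fraction of $U$ is thus at least $2^{-16R}/4=\gamma$.

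To ensure $K\ge\log(2|U|)$, first replace the Label Cover instance by $2|U|$ disjoint copies. This preserves its optimum and multiplies both $K$ and $|U|$ by the number of copies.
\end{proof}

\subsection{Proof of Theorem~\ref{t:np}}

\begin{proof}
Suppose first that $K$ sets cover $U$. Asking these sets at every coordinate determines $b$. At most $aK$ lock queries on the first bit then find $w$, and $2aK$ more read the rest of the index. Hence $\OPT(H)\le4aK$.

Now suppose that the formula is unsatisfiable. Fix an exact strategy and let $Q=RaK$. Its \emph{locked run} on $h$ follows the strategy for $Q$ queries, or until it reaches a leaf. Set queries are answered truthfully, and every lock query is answered $0$. Let $\Open$ be the event that a key asked in the locked run is valid for $h$.

Neither the locked run nor $\Open$ depends on $y$. If $\Open$ fails, the true run agrees with the locked run for both values of $y$. An exact strategy must separate these two hypotheses, so it asks more than $Q$ queries. Therefore
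\begin{equation}\label{e:open}
\OPT(H)\ge Q\,\bigl(1-\max\Pr(\Open)\bigr),
\end{equation}
where the maximum is over exact strategies.

Condition on the transcript of the locked run. Each answer to a set query constrains only one pair $(u_i,b_i)$. So these pairs remain independent, and $w$ remains uniform and independent of them. Call coordinate $i$ \emph{quiet} if it received at most $4RK$ set queries and all were answered $0$. The sets asked at a quiet coordinate miss a fraction $\theta_i\in[\gamma,1]$ of $U$. The conditional probabilities of $b_i=0$ and $b_i=1$ are then $1/(1+\theta_i)$ and $\theta_i/(1+\theta_i)$, and both are at most $1/(1+\gamma)$.

Thus, if the transcript has at least $a/8$ quiet coordinates, each key is valid with conditional probability at most
\[
\frac{(1+\gamma)^{-a/8}}{aK}\le\frac{e^{-\gamma a/16}}{aK}.
\]
At most $a/4$ coordinates receive more than $4RK$ set queries. By Hoeffding's inequality, at least $3a/8$ coordinates have $b_i=0$, except with probability $e^{-a/32}$. In that case at least $a/8$ coordinates are quiet. A union bound over the at most $Q$ keys in the transcript gives
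\[
\Pr(\Open)\le e^{-a/32}+R\,e^{-\gamma a/16}\le\frac1{8R}+\frac{R}{(8R)^2}\le\frac14 .
\]
By~\eqref{e:open}, $\OPT(H)\ge\frac34RaK$. The two cases differ by a factor of at least $3R/16$.

For constant $R$, the number $a$ is constant and the matrix can be constructed in polynomial time. Choosing $R>16C/3$ proves the first claim. For the second, take $R=\lceil\log\log\nu\rceil$. Then $a=\polylog(\nu)$, and $N$, $m$ and the construction time are all at most $2^{\polylog(\nu)}$. In particular $\log\log N=\scO(R)$, so the gap is $\Omega(\log\log N)$.
\end{proof}

\section{Missing material from Section~\ref{s:main}}\label{a:main}

Throughout this appendix $Q=tq$, so $Q\le q^2$. We write $\Pu$ for probability over a uniformly random table, and $\Ps$ for probability over the table~\eqref{e:table} of a uniformly random seed.

Fix a strategy of depth at most $Q$. Its \emph{locked run} on a table $F$ answers vertex and edge queries according to $F$, and answers every lock query $0$. Let $\Open$ be the event that some key asked in this run is valid for $F$. These definitions apply to every table, whether or not it comes from a seed. We first bound the probability of $\Open$ for uniform tables and then transfer the bound to seeded tables.

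\subsection{Uniformly random tables}

\begin{lemma}\label{l:ideal}
If $G$ has no $k$-clique, then $\Pu(\Open)\le3/q$.
\end{lemma}

\begin{proof}
A vertex is \emph{touched} if it occurs in a vertex query or an edge query of the locked run. A tuple $(i,j,\alpha,\beta)$ is \emph{touched} if the run contains an edge query $(u,v;i,j,\alpha,\beta;\ell,s)$ with $F(u)=\alpha$ and $F(v)=\beta$.

The answers in the locked run depend only on the words of touched names. We may therefore draw the word of each name when it is first touched, drawing the words of $u$ and $v$ first in an edge query. The words of all remaining names are drawn after the run has ended.

At most $2Q$ vertices are touched, and each receives a fresh uniform word. The probability that two of them receive the same word is at most $\binom{2Q}2q^{-5}\le2/q$. Condition on everything drawn during the run, and assume that there is no such collision.

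Consider a key $\bigl((\alpha_i),(\tau_{ij})\bigr)$ asked in the run, and suppose that all tuples $(i,j,\alpha_i,\alpha_j)$ with $i<j$ are touched. Then each $\alpha_i$ is the word of a touched vertex $v_i$, which is unique because there is no collision. The edge query that touched $(i,j,\alpha_i,\alpha_j)$ must have endpoints $v_i$ and $v_j$. Hence $v_1,\dots,v_k$ are pairwise adjacent. Since $G$ has no loops, they form a $k$-clique, a contradiction.

So one of these tuples is untouched, and its word equals the corresponding $\tau_{ij}$ with conditional probability $q^{-5}$. The run asks at most $Q$ keys. Altogether $\Pu(\Open)\le2/q+Qq^{-5}\le3/q$.
\end{proof}

\subsection{Tables generated from a seed}

A \emph{probe} is a question of the form ``is $F(c)=s$?'', for a cell $c$ and a digit $s$.

\begin{lemma}\label{l:prg}
Let $\scA$ be a finite decision tree that asks probes and then accepts or rejects. Suppose that every path of $\scA$ has at most $Q$ negative answers. Then
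\[
\Ps(\scA\text{ accepts})\ \ge\ \Pu(\scA\text{ accepts})-\frac2q-2^{-t}.
\]
\end{lemma}

\begin{proof}
We may assume that $\scA$ never asks a probe whose answer is implied by earlier answers. In particular, it never repeats a probe, and it never probes a cell again after a positive answer. Call a leaf \emph{short} if its path has fewer than $24t$ positive answers. Since $Q+24t\le2Q$, short leaves have depth at most $2Q$. For the same reason, every other path has $24t$ positive answers within its first $2Q$ steps.

\smallskip\noindent\emph{Step 1: uniform tables almost always reach a short leaf.}
Call a probe \emph{early} if its cell has so far received fewer than $q/2$ negative answers. Under $\Pu$, given the past, an early probe is positive with probability at most $2/q$. On any path, at most $2t$ cells receive $q/2$ negative answers, so at most $2t$ positive probes are not early. A path to a leaf that is not short therefore has $22t$ early positive probes within its first $2Q$ steps. By a union bound over their positions, this has probability at most
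\[
\binom{2Q}{22t}\Bigl(\frac2q\Bigr)^{22t}\le\Bigl(\frac{4e}{22}\Bigr)^{22t}\le2^{-22t}.
\]

\noindent\emph{Step 2: a single short leaf.}
Fix a short leaf $\lambda$ with $j=j(\lambda)$ positive answers. Let $B$ be the event that the $j$ corresponding cells hold the probed digits. Negative answers on these cells follow from $B$. Let $A_1,\dots,A_M$, with $M\le Q$, be the events $\{F(c)=s\}$ for the negative probes on all other cells. A table reaches $\lambda$ exactly when $B$ occurs and none of the $A_i$ occurs.

The path to $\lambda$ involves a fixed set of at most $2Q$ cells. For distinct cells $c$ and $c'$, the product $z(c-c')$ is uniform in $\mathbb F_{2^d}$, so $\phi_z(c)=\phi_z(c')$ with probability $q^{-5}$. Hence $\phi_z$ is injective on the cells of the path with probability at least $1-\binom{2Q}2q^{-5}\ge1-2/q$.

Fix such a $z$. By polynomial interpolation, over the choice of $f$, the digits in these cells are uniform and $30t$-wise independent. For $0\le r\le6t$, let
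\[
\sigma_r=\sum_{I\subseteq\{1,\dots,M\},\ |I|=r}\Pr\Bigl(B\cap\bigcap_{i\in I}A_i\Bigr).
\]
Each term involves at most $j+6t\le30t$ cells. So $\sigma_r$ has the same value under $\Ps(\,\cdot\mid z)$ and under $\Pu$.

By the Bonferroni inequalities, under both distributions the probability of reaching $\lambda$ lies between $\sum_{r<6t}(-1)^r\sigma_r$ and $\sum_{r\le6t}(-1)^r\sigma_r$. The two probabilities thus differ by at most $\sigma_{6t}$. A term of $\sigma_{6t}$ is zero if two of its events $A_i$ concern the same cell, and equals $q^{-j-6t}$ otherwise. Therefore
\[
\sigma_{6t}\le\binom Q{6t}q^{-j-6t}\le q^{-j}(e/6)^{6t}.
\]
Averaging over $z$, and discarding the values for which $\phi_z$ is not injective on the path, we get
\begin{equation}\label{e:leaf}
\Ps(\text{reach }\lambda)\ \ge\ \Bigl(1-\frac2q\Bigr)\Pu(\text{reach }\lambda)-q^{-j(\lambda)}(e/6)^{6t}.
\end{equation}

\noindent\emph{Step 3: summing over leaves.}
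A leaf is determined by the positions of the positive answers on its path. Hence at most $\binom{2Q}j$ short leaves have $j$ positive answers, and
\[
\sum_{\lambda\text{ short}}q^{-j(\lambda)}(e/6)^{6t}\le\Bigl(1+\frac1q\Bigr)^{2Q}(e/6)^{6t}\le\Bigl(\frac{e^8}{6^6}\Bigr)^t\le4^{-t}.
\]
Summing~\eqref{e:leaf} over the short accepting leaves and using Step 1 gives
\[
\Ps(\scA\text{ accepts})\ge\Pu(\scA\text{ accepts})-2^{-22t}-\frac2q-4^{-t}.
\]
The claim follows because $2^{-22t}+4^{-t}\le2^{-t}$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:red}}

\begin{proof}
There are $5nq$ vertex queries and at most $5\binom k2n^2q^{11}$ edge queries. A key has $k+\binom k2\le k^2$ words, so there are at most $q^{5k^2}\log N$ lock queries. This gives the bound on $m$. Both fields have at most $N$ elements and can be constructed by exhaustive search. Each entry of the matrix is then computed directly from~\eqref{e:table}.

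(i) Let $v_1,\dots,v_k$ be a clique. Read the words $\alpha_i=F(v_i)$ with vertex queries. Then, for all $i<j$, read $\tau_{ij}=F(i,j,\alpha_i,\alpha_j)$ with the edge queries $(v_i,v_j;i,j,\alpha_i,\alpha_j;\ell,s)$. Each word takes at most $5q$ queries, so the total is at most $5k^2q$. These words form a valid key, and $\log N$ lock queries with this key reveal the target.

(ii) Fix a strategy of depth at most $Q$. The answer to a vertex or edge query is a conjunction of probes, and so is the validity of a given key. Let $\scA$ follow the locked run, evaluating the conjunction associated with each query one probe at a time, up to its first negative answer. It rejects if it finds a valid key, and it accepts if the run ends without one.

Each query causes at most one negative answer, and $\scA$ accepts exactly when $\Open$ fails. Lemmas~\ref{l:ideal} and~\ref{l:prg} give
\[
\Ps(\Open)\le5/q+2^{-t}.
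\]
Fix a seed $(z,f)$ for which $\Open$ fails. For every digit $y$, each lock query in the locked run has true answer $0$ on the target $(z,f,y)$. So the true run equals the locked run, and the guess is the same for all $q$ values of $y$. It is correct for at most one of them. The success probability is therefore at most $\Ps(\Open)+1/q\le6/q+2^{-t}$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main} and Remark~\ref{r:var}}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Fix $\epsilon\in(0,1)$ and $k\ge2$. Given an $n$-vertex graph $G$, put $L=\log n$ and $t=\lfloor L/\log L\rfloor$. Let $q$ be the largest power of two that is at most $\epsilon L/(5k^2)$. For all $n$ above a threshold that depends on $k$ and $\epsilon$,
\[
q\ge32,\qquad 1\le t\le q,\qquad \sqrt n\le q^t\le n,\qquad 6/q+2^{-t}\le\epsilon/2,
\]
and the instance of Theorem~\ref{t:red} satisfies $n^{75}\le N\le n^{152}$ and $m\le n^3\le N$. In particular, it is constructed in time $n^{\scO(1)}$ with an exponent independent of $k$. Moreover, for an absolute constant $c_0>0$,
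\begin{equation}\label{e:Q}
Q=tq\ \ge\ \frac{\epsilon L^2}{20k^2\log L}\ \ge\ \frac{c_0\,\epsilon}{k^2}\cdot\frac{\log^2N}{\log\log N}.
\end{equation}
If $G$ has a $k$-clique, then $\OPT(H)\le D(H)\le\log N+\epsilon L\le(1+\epsilon)\log N$. If it has none, then $\suc_Q(H)\le\epsilon/2$, and $\OPT(H)\ge Q/2$ by~\eqref{e:trunc}.

(i) Suppose that a polynomial-time algorithm approximates $\OPT$ within $\rho(N)=o(\log N/\log\log N)$, and take $\epsilon=1/2$. By~\eqref{e:Q}, $2\rho(N)\log N<Q/2$ for all large $n$. For such $n$, the output of the algorithm is below $Q/2$ if and only if $G$ has a $k$-clique.

(ii) Suppose that a learner as in the statement exists. Run it on all $N$ targets, counting a run as a failure if it exceeds $Q$ queries or the learner's time bound. If $G$ has a $k$-clique and $n$ is large, then by~\eqref{e:Q} no run is cut off, so at least a fraction $\epsilon$ of the runs succeed. If $G$ has no $k$-clique, at most a fraction $\epsilon/2$ succeed.

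In both cases we decide $k$-clique on all sufficiently large graphs in time $\scO(n^c)$, where $c$ does not depend on $k$. The finitely many smaller graphs are handled by brute force. Since $k$ was arbitrary, this contradicts the Clique Hypothesis.
\end{proof}

\begin{proof}[Proof of Remark~\ref{r:var}]
If the $o(\cdot)$ terms converge at a computable rate, the threshold on $n$ is a computable function of $k$. We then obtain a single algorithm with running time $g(k)\,n^{\scO(1)}$ for a computable $g$, which gives $\mathrm{FPT}=\mathrm{W[1]}$.

A bounded-error randomized approximation algorithm can be used in part (i) without change. For a randomized learner in part (ii), a constant number of runs on random targets distinguishes success probability at least $\epsilon$ from at most $\epsilon/2$.

Finally, if $\rho(N)=\delta\log N/\log\log N$, then by~\eqref{e:Q} the argument for part (i) works whenever $k^2<c_0/(8\delta)$. An algorithm with this ratio and running time $N^{c}$, where $c\ge1$, therefore decides $k$-clique in time $n^{\scO(c)}$ for some $k=\Omega(1/\sqrt\delta)$. Under ETH this forces $c=\Omega(1/\sqrt\delta)$.
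\end{proof}

\end{document}
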